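\documentclass[acmsmall,nonacm]{acmart}
\usepackage{amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Price of Queueing Delay in Learning-NUM: Tight Regret Bounds for Time-Varying Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Learning-NUM, a network operator learns the users' utility functions from reports that arrive only when jobs leave the network. Fu and Modiano, who introduced the model, asked whether this queueing delay makes learning fundamentally harder. We answer the question for concave utilities that change arbitrarily over time. The answer depends on the users' \textit{reaction lag} $\lambda$: the utilities of slot $t$ may depend on what happened up to slot $t-\lambda$. For a horizon $T$ and every $1\le\lambda\le T$, the optimal worst-case expected regret against the best fixed rate allocation is
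\[
\tilde\Theta\big(\min\{T^{2/3},\,T^{3/4}\lambda^{-1/4}\}\big).
\]
With immediate feedback it is $\tilde\Theta(\sqrt T)$ for every $\lambda$. Queueing delay therefore raises the regret exponent whenever $\lambda\le T^{1-\Omega(1)}$, and it costs at most logarithmic factors when the utility sequence is fixed in advance. We first prove the lower bound, on a two-user network with known statistics and linear utilities. We then match it on multi-hop networks with acyclic routing, unknown statistics and one noisy report per job. The policy randomizes its own queueing delay, which gives it an unbiased estimate of the feedback still waiting in the queues.
\end{abstract}

\maketitle

\section{Introduction}
Network Utility Maximization (NUM) divides the capacity of a network among its users according to the value they place on it \cite{kelly,neely}. Classical formulations give these values to the operator. In the Learning-NUM (L-NUM) framework of Fu and Modiano \cite{fm}, the operator has to discover them: it chooses the size of each job, and it sees the job's utility only upon delivery. The feedback delay is then a queueing delay, created by the operator's own decisions.

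For time-invariant utilities, Fu and Modiano obtained $\tilde O(T^{3/4})$ regret\footnote{$\tilde O$ and $\tilde\Theta$ suppress factors polylogarithmic in $T$.} \cite{fm}, and later $\tilde O(T^{7/8})$ with noisy reports \cite{fmton}. Better rates are known for bipartite networks \cite{elastic} and for linear utilities \cite{joint}. Their main open question was whether queueing delay can force regret above order $\sqrt T$. Dai and Huang \cite{dai} allowed utilities and link capacities to change adversarially, but in their model a utility is observed right after the decision.

The question is most pressing when utilities change, since old reports then lose their value. Two known facts pull in opposite directions. Running a stochastic network with queues of length $D$ can cost order $T/D$ in utility, as in the usual utility--delay tradeoff \cite{neely}. Learning an arbitrary sequence with a fixed feedback delay $D$ costs order $\sqrt{DT}$, even if the sequence is chosen in advance \cite{wo,joulani}. Balancing the two suggests $T^{2/3}$. This calculation overlooks that the operator controls the delay and can change it without warning.

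In this paper, we determine the optimal regret. We let the utilities of slot $t$ depend on the history up to slot $t-\lambda$. The case $\lambda=1$ describes users who respond to congestion at once, and $\lambda=T$ describes an arbitrary sequence fixed in advance. Define
\[
R^*(T,\lambda)=\min\{T^{2/3},\,T^{3/4}\lambda^{-1/4}\}.
\]
We show that on a two-user network every policy can be forced to regret $\Omega(R^*(T,\lambda))$ (Theorem \ref{thm:lower}). We give a policy with regret $O(R^*(T,\lambda)\log^{3/2}T)$ on every network of our model, and a variant with regret $O(\sqrt T\log^{3/2}T)$ when feedback is immediate (Theorem \ref{thm:upper}). Up to logarithms, the optimal rates are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $\lambda\le T^{1/3}$ & $T^{1/3}\le\lambda\le T$ & $\lambda=T$\\
\hline
Immediate feedback & $\sqrt T$ & $\sqrt T$ & $\sqrt T$\\
Queueing delay & $T^{2/3}$ & $T^{3/4}\lambda^{-1/4}$ & $\sqrt T$\\
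\hline
\end{tabular}
\end{center}
To our knowledge, this is the first separation between L-NUM with and without queueing delay. The last column contains the original problem, with or without noise. There our policy tolerates delays of order $\sqrt T$, although a fixed delay of that size would force regret of order $T^{3/4}$ on arbitrary sequences.

The policy rests on a \textit{randomized-delay paradigm}. At random times it drains the queues down to a random delay $\ell$, and it then gives a large weight to the report that is exactly $\ell$ slots old. On average over $\ell$, this reproduces the decisions of a learner with almost no delay. The estimator is in the spirit of the randomized debiasing of Rhee and Glynn \cite{rg}. Ryabchenko, Attias and Roy \cite{rar1} sample proxy delays to decide which feedback to track. In that work, as in delayed convex optimization \cite{joulani,rar2}, the actual delays are outside the learner's control.

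The paradigm needs a learner whose probes do not depend on recent reports. Regret $\tilde O(\sqrt T)$ is known for adversarial convex bandits without delay \cite{ble,fokkema,bakhtiari}, but those algorithms adapt their sampling distribution in every round. We build a learner that probes fixed points for long stages. It borrows sampling in the Dikin ellipsoid from \cite{ahr} and three-point probes from \cite{agarwal}. It borrows curvature-driven regularization and the use of negative regret from \cite{ble,fokkema}. Our lower bound adapts the repeated-sign argument for fixed delays \cite{wo}.

Section \ref{sec:model} sets up the model and Section \ref{sec:lower} proves the lower bound. Section \ref{sec:policy} presents and analyzes the policy. Section \ref{sec:app} gives applications and Section \ref{sec:conc} concludes. The lemmas are proved in Appendix \ref{app}.

\section{Model and Problem Formulation}\label{sec:model}
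We follow \cite{fm} and let the utilities vary. The network is a directed graph $\mathcal G(\mathcal V,\mathcal E)$ with $K$ classes of users. Class $k$ has a source $s_k$, a destination $d_k$ and an acyclic set $\mathcal E_k$ of usable links, each lying on an $s_k$--$d_k$ path in $\mathcal E_k$.\footnote{The analysis of \cite{fm} also assumes acyclic routes; we fix the acyclic set in advance. Any finite collection of routes fits the model if each route has its own queues.} Each node keeps one First-In-First-Out (FIFO) queue per class, initially empty. The network states $\omega(1),\dots,\omega(T)$ are i.i.d.\ on a finite set $\mathcal W$, with unknown law $p$.

\subsection{Traffic Model and Network Dynamics}
In slot $t$ the operator sees $\omega(t)$ and injects at each $s_k$ a job of size $r_k(t)\in[0,B]$. It also picks offered rates, indexed by the pairs $(e,k)$ with $e\in\mathcal E_k$, from a known compact set $\Lambda(\omega(t))$. All rates lie in $[0,A]$, and $\Lambda(\omega)$ is closed under setting a coordinate to zero. A queue sends the smaller of its content, including the slot's arrivals, and its total offered rate. No link carries more than its offered rate. A job is delivered when all of it has reached $d_k$.

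For a law $q$ on $\mathcal W$, let $\mathcal S(q)=\sum_\omega q(\omega)\,\mathrm{conv}\,\Lambda(\omega)$ be the set of achievable mean offered rates. It is convex, and it is closed under decreasing coordinates toward zero. A \textit{flow} is a vector that conserves each class at its intermediate nodes. Let $\mathcal F(q)$ be the set of flows in $\mathcal S(q)$, and let $x_k(\phi)$ be the class-$k$ rate of a flow $\phi$ out of $s_k$. The capacity region is
\[
Cap(\mathcal G)=\{(x_1(\phi),\dots,x_K(\phi)):\phi\in\mathcal F(p)\}.
\]
As a Slater condition, we assume that $(\zeta,\dots,\zeta)\in\mathcal S(p)$ for a known $\zeta>0$.

\subsection{Utility Model}
The class-$k$ job of slot $t$ has a utility function $f_{k,t}:[0,B]\to[0,1]$ that is non-decreasing, concave and $L$-Lipschitz. When the job is delivered, the operator earns $f_{k,t}(r_k(t))$ and receives the \textit{report} $f_{k,t}(r_k(t))+\xi_{k,t}$. The noise terms $\xi_{k,t}\in[-1,1]$ have mean zero and are independent of each other and of all other sources of randomness. Under \textit{immediate feedback} the report arrives at the end of slot $t$ instead, and utility is still earned only on delivery.

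\begin{definition}[Reaction Lag]
A utility process has lag $\lambda\in\{1,\dots,T\}$ if $(f_{1,t},\dots,f_{K,t})$ is determined by a private random seed and the history of slots $1,\dots,t-\lambda$. The history includes states, decisions, queue contents, noise terms and the policy's random draws.
\end{definition}

\subsection{Problem Formulation}
A policy may be randomized. It knows $T$ and $\lambda$, and it sees the states, the queues and the reports received so far. Let $U(\pi,T)$ be the utility of the jobs delivered by time $T$ under $\pi$.

\begin{definition}[Regret]
\[
R(\pi,T)=\sup_{r\in Cap(\mathcal G)\cap[0,B]^K}\E\Big[\sum_{t=1}^T\sum_{k=1}^Kf_{k,t}(r_k)\Big]-\E[U(\pi,T)].
\]
\end{definition}

\textbf{Remark:} (i) As usual in online learning, the benchmark is evaluated on the utility functions that occur under $\pi$. (ii) A process with lag $\lambda$ also has every smaller lag, so the operator only needs a lower bound on the lag.

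\section{Lower Bound on the Regret}\label{sec:lower}
Consider the following network $\mathcal G_0$, with $B=2$. User 1 sends over two hops through a relay. User 2 sends over one link that interferes with both hops. The rates $y_1,y_2\ge0$ of the two hops and the rate $y_3\ge0$ of user 2 must satisfy
\[
y_1+y_3\le c_1(t),\qquad y_2+y_3\le c_2(t),
\]
where $(c_1(t),c_2(t))$ is $(2,1)$ or $(1,2)$ with equal probability. For $\nu=\pm1$, the rate vector $r^\nu=(1+\nu/2,\,(1-\nu)/2)$ lies in $Cap(\mathcal G_0)$ and has total rate $3/2$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $1\le\lambda\le T$ and every policy $\pi$ on $\mathcal G_0$, some process of linear utilities with lag $\lambda$ gives
\[
R(\pi,T)\ge c\,R^*(T,\lambda).
\]
This holds even if $p$ is known and the reports are noiseless. Under immediate feedback, the bound holds with $\sqrt T$ in place of $R^*(T,\lambda)$.
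\end{theorem}

\begin{proof}
The idea is to perturb user 1's utility for a short window whenever the relay queue was long $\lambda$ slots earlier. The policy can avoid these windows only by keeping the queue short. It can exploit one only by draining the queue. Both responses waste capacity.

\textit{Wasted capacity.} For $i=1,2$, let $I_i(t)\ge0$ be $c_i(t)$ minus the traffic actually carried in slot $t$ on hop $i$ and on user 2's link. Let $I=\sum_t(I_1(t)+I_2(t))$ and $Z_t=c_1(t)-c_2(t)\in\{\pm1\}$. The relay backlog at the start of each slot satisfies
\begin{equation}\label{eq:relay}
Q(t+1)=Q(t)+Z_t-I_1(t)+I_2(t).
\end{equation}
The total traffic $V$ reaching the destinations is at most $\sum_t(c_i(t)-I_i(t))$ for each $i$. Hence
\begin{equation}\label{eq:vol}
V\le\tfrac32T-\tfrac12I\qquad\text{and}\qquad V\le\tfrac32T-\tfrac12\Big|\sum_tZ_t\Big|.
\end{equation}
If all utilities equal $r/4$, the second inequality gives regret $\Omega(\sqrt T)$ under any feedback. This proves the last claim. It also proves the first claim when $T/\lambda$ is below any fixed constant. So assume that $T/\lambda$ is large. By Remark (ii), we may also assume that $\lambda\ge T^{1/3}$.

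\textit{The utilities.} Set
\[
m=\lfloor(T\lambda)^{1/4}\rfloor\le\lambda,\qquad N=\lfloor T/\lambda\rfloor-1,\qquad\varepsilon=\frac1{20\sqrt N},\qquad\kappa=\frac1{32}.
\]
Then $\sqrt N/4\le m^2/\lambda\le2\sqrt N$. Given $\nu=\pm1$, draw independent signs $\sigma_1,\dots,\sigma_N$ with mean $\nu\varepsilon$. Let $t_j=(j-1)\lambda+1$. Trial $j\le N$ consists of the \textit{period} $[t_j,t_{j+1})$ and the \textit{window} $W_j=[t_{j+1},t_{j+1}+m)$. It is \textit{armed} if $Q(t_j)\ge4m$. In the window of an armed trial, let $f_{1,t}(r)=(1/4+\kappa\sigma_j)r$. All other utilities equal $r/4$. This process has lag $\lambda$.

An armed trial is \textit{blind} if $Q(t_{j+1})\ge2m$, and \textit{exposed} otherwise. Let $N_a$ and $N_x$ count the armed and the exposed trials.

\textit{Counting trials.} Call a period irregular if its total waste is at least $m$, or if a partial sum of $Z_t$ from its start reaches $m$ in absolute value. By Hoeffding's maximal inequality, the number $N_i$ of irregular periods satisfies
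\begin{equation}\label{eq:irr}
\E N_i\le\E I/m+2Ne^{-m^2/(2\lambda)}.
\end{equation}
Let $S$ be the number of slots with $Q(t)<6m$. The function $\Phi(q)=([8m-q]^+)^2$ is convex and $18m$-Lipschitz on $[-1,\infty)$. For $q<6m$ it satisfies $\frac12\Phi(q+1)+\frac12\Phi(q-1)=\Phi(q)+1$. By \eqref{eq:relay},
\[
0\ge\E\Phi(Q(T+1))-\Phi(0)\ge\E S-18m\,\E I.
\]
During a regular period the backlog moves by less than $2m$. So if the trial is armed it is blind, and if it is unarmed it contributes $\lambda$ slots to $S$. Therefore
\begin{equation}\label{eq:count}
N_x\le N_i,\qquad\E N_a\ge N-\E N_i-18m\,\E I/\lambda.
\end{equation}

\textit{What the policy earns.} Let $V_j\le2m$ be the total size of user 1's jobs from $W_j$ that are delivered by time $T$. Then
\[
U(\pi,T)\le V/4+\kappa\sum_{j\text{ armed}}\sigma_jV_j.
\]
Let $\bar V_j$ be the total size injected by user 1 in $W_j$ if trial $j$ is blind and $V_j>0$, and let $\bar V_j=0$ otherwise. By FIFO, $\bar V_j=V_j$ for all blind trials but at most one.

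We claim that $\bar V_j$ is independent of $\sigma_j$ for each fixed $\nu$. Fix all other randomness. The two runs with $\sigma_j=\pm1$ agree until a user-1 job of positive size from $W_j$ is delivered. So they agree on whether the trial is blind and on whether $V_j>0$. In a blind trial this delivery happens after $W_j$ ends, because the relay sends at most $2m$ units during $W_j$. So they also agree on the injected sizes, which proves the claim.

Writing $\bar V=\sum_j\bar V_j$ and using \eqref{eq:vol}, we get
\[
\E_\nu U(\pi,T)\le\tfrac38T-\tfrac18\E_\nu I+\kappa\nu\varepsilon\,\E_\nu\bar V+2\kappa m(\E_\nu N_x+1).
\]
Whether trial $j$ is armed is also independent of $\sigma_j$. So $r^\nu$ earns $\frac38T+\kappa\varepsilon m(\nu+\frac12)\E_\nu N_a$ in expectation, and the regret under $\nu$ is at least
\begin{equation}\label{eq:nu}
\tfrac18\E_\nu I+\tfrac12\kappa\varepsilon m\,\E_\nu N_a+\kappa\varepsilon\nu\,\E_\nu[mN_a-\bar V]-2\kappa m(\E_\nu N_x+1).
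\end{equation}

\textit{Averaging over $\nu$.} By Pinsker's inequality, the two laws of $(\sigma_j)_j$ are within total variation distance $\varepsilon\sqrt{2N}\le1/12$. The variable $mN_a-\bar V$ lies in an interval of length $3mN$. So the third term of \eqref{eq:nu} has average at least $-\kappa\varepsilon mN/8$. With \eqref{eq:irr} and \eqref{eq:count}, the average regret is at least
\[
\Big(\frac18-3\kappa-\frac{9\kappa\varepsilon m^2}{\lambda}\Big)\E I+\kappa m\Big(\frac38\varepsilon N-6Ne^{-\sqrt N/8}-2\Big).
\]
The first bracket is non-negative, since $\varepsilon m^2/\lambda\le1/10$. For large $N$, the second term is $\Omega(m\sqrt N)=\Omega(T^{3/4}\lambda^{-1/4})$. One of the two values of $\nu$ gives at least this much regret.
\end{proof}

\section{Online Scheduling Policy}\label{sec:policy}
Our policy, Randomized-Delay Anchored Gradient Sampling (RD-AGS), has two parts. The AGS algorithm chooses job sizes and offered rates. In each slot it needs a slack $\epsilon_t$ and a forecast $\tilde G_t$ of the cumulative gradient. The randomized-delay paradigm supplies both.

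From now on, $C$ and $c$ denote positive constants that depend only on $\mathcal G,K,|\mathcal W|,A,L$ and $\zeta$. We assume that $T$ exceeds such a constant. We extend each utility by $f_{k,t}(r)=f_{k,t}(B)$ for $r>B$, which preserves its properties.

\subsection{The AGS Algorithm}
\textit{Epochs.} The policy runs afresh in epochs of lengths $\lfloor T/2^j\rfloor$, $1\le j\le\frac12\log_2T$. They are placed consecutively in increasing order of length, and the last ends at $T$. Nothing is injected in the $O(\sqrt T)$ slots before the first epoch. An epoch of length $n$ is preceded by at least $n$ slots. Let $\hat p$ be the empirical law of their states. By Hoeffding's inequality, with probability at least $1-CT^{-2}$,
\begin{equation}\label{eq:est}
\|\hat p-p\|_1\le\rho:=|\mathcal W|\sqrt{(\log T)/n}.
\end{equation}
The epoch uses the parameters
\begin{gather*}
\mu=\min\{n,\max\{\lambda,n^{1/3}\}\},\quad R_n=n^{3/4}\mu^{-1/4},\quad M=12K,\quad\gamma=2^{16}K,\quad\ell_0=\lceil C_0\log T\rceil,\\
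D=\lfloor(n\mu)^{1/4}\sqrt{\log T}\rfloor,\qquad\Delta=\lceil16MR_n\sqrt{\log T}\rceil,\qquad\Theta=256K\Delta.
\end{gather*}
The constant $C_0$ is fixed in Lemma \ref{lem:delay}. Note that
\begin{equation}\label{eq:par}
\ell_0<D\le\sqrt{n\log T}\le\Delta/(16M).
\end{equation}

\textit{Injecting and offering.} To \textit{inject} a flow $\phi$ is to set $r_k(t)=\min\{B,x_k(\phi)\}$ for all $k$. To \textit{offer} $y\in\mathcal S(\hat p)$, first write $y=\sum_\omega\hat p(\omega)y_\omega$ with $y_\omega\in\mathrm{conv}\,\Lambda(\omega)$. Then look at $\omega(t)$ and draw a vector of $\Lambda(\omega(t))$ with mean $y_{\omega(t)}$. Under \eqref{eq:est}, the true mean offered rates are within $A\rho$ of $y$ in each coordinate.

Likewise, every point of $\mathcal S(p)$ is within $A\rho$ of a point of $\mathcal S(\hat p)$ in each coordinate. So $(\zeta/2,\dots,\zeta/2)\in\mathcal S(\hat p)$. From each queue choose a path to its destination, and give this path the rate $\zeta_0=\zeta/(2|\mathcal V|)$. The sum of these paths is a \textit{draining vector} $\chi\in\mathcal S(\hat p)$. Its net outflow at every queue is $\zeta_0$.

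\textit{Anchors and marks.} The set $\mathcal F(\hat p)$ is a convex body in the linear space of flows. We work in this space and write $x_k(\phi)=\ip{b_k}{\phi}$. Let $\psi$ be a self-concordant barrier for $\mathcal F(\hat p)$ with parameter at most $C$, which exists by \cite{nn}.

The algorithm keeps an \textit{anchor} $a$, initially the minimizer $a_1$ of $\psi$. It also keeps a list of \textit{marks} $(k,z,w)$, initially empty. A mark records that the utility of class $k$ was found to be curved near the job size $z$. Define
\[
\Psi(\phi)=\psi(\phi)+\sum_{\text{marks }(k,z,w)}\frac{(x_k(\phi)-z)^2}{2w^2},\qquad H=\nabla^2\Psi(a).
\]
Let $\|v\|^2=\ip{v}{Hv}$, $\ip{g}{g'}_*=\ip{g}{H^{-1}g'}$ and $\|g\|_*^2=\ip gg_*$. Set
\[
\bar r_k=x_k(a),\qquad\delta_k=\tfrac12\|b_k\|_*,\qquad e_k=\frac{H^{-1}b_k}{2\|b_k\|_*},
\]
so that $\|e_k\|=1/2$ and $x_k(e_k)=\delta_k$. The Dikin ellipsoid $\{a+v:\|v\|\le1\}$ lies in $\mathcal F(\hat p)$ \cite{nn}, and hence in the non-negative orthant. Therefore
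\begin{equation}\label{eq:dikin}
\|v\|\le\tfrac12\ \Longrightarrow\ a+v\in\mathcal F(\hat p),\quad|v|\le a/2\text{ coordinatewise},\quad|x_k(v)|\le\delta_k\text{ for all }k.
\end{equation}

\textit{Stages.} An epoch is a sequence of stages, and the anchor and marks are fixed during each (Algorithm \ref{alg}). A new stage starts if more than $2D$ slots of the epoch remain. Otherwise the policy idles until the epoch ends.

Consider a stage that starts at $t_0$. If slot $t$ is a probe $(k,\sigma)$ and its class-$k$ job has report $Y$, set
\[
\hat g_t=\frac{3K\sigma Y}{\delta_k}\,b_k,\qquad\hat h_{k,t}=6K\big(1-\tfrac32\sigma^2\big)Y.
\]
All other estimates of the stage, including those with $t<t_0$, are zero. Thus $\|\hat g_t\|_*\le M$ and $|\hat h_{k,t}|\le M$. Let $G_t=\sum_{s\le t}\hat g_s$. Let $\tau$ be the first slot $t\ge t_0$ in which one of the following holds.
\begin{itemize}
\item \textit{Move:} $\|G_t\|_*\ge\Theta$.
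\item \textit{Zoom on $k$:} $\delta_k\ge1/T$ and $\sum_{s\le t}\hat h_{k,s}\ge\Delta$.
\item \textit{End:} exactly $2D$ slots of the epoch remain after $t$.
\end{itemize}
The stage takes the name of the first condition that holds at $\tau$, with the smallest $k$ in case of a tie. We call $t_0,\dots,\tau$ its \textit{learning slots}. The policy only needs to recognize $\tau$ at time $\tau+D$.

\begin{algorithm}[t]
\caption{One Stage of Anchored Gradient Sampling}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=t_0,\dots,\tau+D-1$}
\IF{a fair coin shows heads}
\STATE Draw a probe $(k,\sigma)$ uniformly from $\{1,\dots,K\}\times\{-1,0,1\}$ and set $v_t:=\sigma e_k$.
\STATE Inject and offer $a+v_t$.
\ELSE
\STATE Set $v_t:=H^{-1}\tilde G_t/(4\Theta)$.
\STATE Inject $(1-\epsilon_t)(a+v_t)$ and offer $(1-\epsilon_t)(a+v_t)+\epsilon_t\chi$.
\ENDIF
\ENDFOR
\FOR{$t=\tau+D,\dots,\tau+2D$}
\STATE Inject nothing and offer $(1-\epsilon_t)a+\epsilon_t\chi$.
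\ENDFOR
\STATE Define the next anchor $a^+$ by $\nabla\Psi(a^+)=\nabla\Psi(a)+G_\tau/(64\Theta)$.
\STATE Delete every mark $(k,z,w)$ with $|x_k(a^+)-z|>w$.
\STATE If the stage is a zoom on $k$, add the mark $(k,x_k(a^+),\gamma\delta_k)$.
\end{algorithmic}
\end{algorithm}

\subsection{The Randomized-Delay Paradigm}
Independently of the stages, cut the epoch into \textit{blocks} of $\lambda$ slots, the last possibly shorter. A slot is \textit{early} if it is among the first $2D$ of its block, and \textit{late} otherwise. In the first slot of each block, draw $\ell$ uniformly from $\{\ell_0,\dots,\ell_0+\Delta-1\}$. For $t$ in the block, set
\[
\epsilon_t=\begin{cases}\ell_0/(2D)&\text{if }\ell\ge D,\\ 1/2&\text{if }\ell<D\text{ and $t$ is among the first $D$ slots},\\ \ell_0/(2\ell)&\text{otherwise},\end{cases}
\]
and
\begin{equation}\label{eq:forecast}
\tilde G_t=G_{t-D}+\Delta\,\hat g_{t-\ell}\,\one\{\ell<D\text{ and $t$ is late}\}.
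\end{equation}
The network normally runs with delay below $D$. When $\ell<D$, the policy drains the queues and then keeps the delay below $\ell$. In a late slot, the average of \eqref{eq:forecast} over $\ell$ is $G_{t-\ell_0}$. The slack never touches the probes, so their sizes do not depend on $\ell$.

For $t<\tau+D$ we have $\|\tilde G_t\|_*\le\Theta+\Delta M\le2\Theta$. Hence $\|v_t\|\le1/2$, and \eqref{eq:dikin} shows that every offer is feasible. If a required report is missing, or if $\hat p$ makes a step impossible, the policy stops injecting for good.

\subsection{Policy Analysis}
\begin{theorem}\label{thm:upper}
On every network of Section \ref{sec:model}, for every $1\le\lambda\le T$ and every utility process with lag $\lambda$,
\[
R(\pi_{RD\text{-}AGS},T)\le C\,R^*(T,\lambda)\log^{3/2}T.
\]
Under immediate feedback, AGS with $\mu=n$, $\epsilon_t=\ell_0/(2D)$ and $\tilde G_t=G_{\min\{t-1,\tau\}}$ has regret at most $C\sqrt T\log^{3/2}T$ for every lag.
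\end{theorem}

\textbf{Remark:} Ignoring logarithms, the bound balances three costs. Slack costs $T/D$, and cautious adaptation costs $\Delta$. Stale feedback costs $D/\Delta$ per slot, but only in the early slots, which form a fraction of order $\min\{1,D/\lambda\}$.

We now prove the theorem. Fix an epoch. Condition on the seed of the utility process, and on a past in which \eqref{eq:est} holds, the policy has not stopped and the network is empty. We analyze the \textit{ideal run}, in which the policy receives every report when it needs it and every injected job is credited.

\subsubsection{Queueing Delay}
The first lemma shows that the real run almost always equals the ideal one.

\begin{lemma}\label{lem:delay}
If $C_0$ is a large enough constant, then with probability at least $1-CT^{-3}$ the following hold throughout the ideal run of the epoch.
\begin{enumerate}
\item[(a)] Every job injected in slot $t$ is delivered by slot $t+D/2$. In particular, every stage ends with an empty network.
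\item[(b)] If $t$ is a late slot of a block with $\ell<D$, and $t-\ell$ is in the same stage, then the jobs of slot $t-\ell$ are delivered before slot $t$.
\end{enumerate}
\end{lemma}

\subsubsection{Utility Regret}
Fix a benchmark $r$, and let $\phi^*\in\mathcal F(p)$ be a flow with rates $r$. Put $\theta=A\rho/\zeta$. The point $(1-\theta)\phi^*+\theta(\zeta,\dots,\zeta)$ is in $\mathcal S(p)$, so $(1-\theta)\phi^*\in\mathcal F(\hat p)$. Define
\[
u=(1-1/T)(1-\theta)\phi^*+a_1/T,\qquad u_k=x_k(u).
\]
Replacing $r$ by $(u_k)_k$ costs at most $C\rho n\le C\Delta$ over the epoch.

The next lemma linearizes the regret. Curvature adds an error when the benchmark is near the anchor, and it gives a gain when the benchmark is far away.

\begin{lemma}\label{lem:three}
Let $f$ be concave on $[0,\infty)$ and let $0<\delta\le x$. Put
\[
g=\frac{f(x+\delta)-f(x-\delta)}{2\delta},\qquad h=f(x)-\frac{f(x+\delta)+f(x-\delta)}2\ge0.
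\]
Then for all $y\ge0$ and $y'\in[x-\delta,x+\delta]$,
\[
f(y)-f(y')\le g\,(y-y')+h\,\big(3-|y-x|/\delta\big).
\]
\end{lemma}

Let $g_{k,t}$ and $h_{k,t}$ be these quantities for $f=f_{k,t}$, $x=\bar r_k$ and $\delta=\delta_k$. Let $g_t=\sum_kg_{k,t}b_k$ and $\bar h_k=\sum_{t=t_0}^\tau h_{k,t}$. Let $\mathcal H_t$ consist of the history before slot $t$ and the current $\ell$. It determines the utilities of slot $t$, the anchor, the marks, $\tilde G_t$, and whether $t$ is a learning slot. Each probe has probability $1/(6K)$, so in a learning slot
\begin{equation}\label{eq:unbiased}
\E[\hat g_t\mid\mathcal H_t]=g_t,\qquad\E[\hat h_{k,t}\mid\mathcal H_t]=h_{k,t},\qquad\E[v_t\mid\mathcal H_t]=\frac{H^{-1}\tilde G_t}{8\Theta}.
\end{equation}
By \eqref{eq:dikin} and Lemma \ref{lem:three}, the regret against $u$ in a learning slot is at most
\begin{equation}\label{eq:slot}
\ip{g_t}{u-a}-\ip{g_t}{v_t}+\sum_kh_{k,t}\Big(3-\frac{|u_k-\bar r_k|}{\delta_k}\Big)+C\epsilon_t.
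\end{equation}
Any other slot costs at most $K$. Let $n_e$ be the number of early slots in the epoch. The following lemma bounds the second term of \eqref{eq:slot}. It is the only place where the size of the lag matters.

\begin{lemma}\label{lem:forecast}
\[
\E\sum_{t\text{ learning}}\ip{g_t}{v_t}\ \ge\ \E\sum_{\text{stages}}\frac{\|G_\tau\|_*^2}{16\Theta}-\frac{M^2}{8\Theta}\,(n\ell_0+n_eD).
\]
\end{lemma}

This gain pays for moving the anchor. Together with the marks, it also pays for the curvature terms and for the last $2D$ slots of each stage, up to a small remainder. For each stage, define
\[
X=\ip{G_\tau}{u-a}-\frac{\|G_\tau\|_*^2}{16\Theta}+\sum_k\bar h_k\Big(3-\frac{|u_k-\bar r_k|}{\delta_k}\Big)+2KD.
\]

\begin{lemma}\label{lem:anchor}
$\E\sum_{\text{stages}}X\le C\Delta\log T$.
\end{lemma}

\subsubsection{Completing the Proof}
Sum \eqref{eq:slot} over the learning slots. By \eqref{eq:unbiased}, we may replace $\ip{g_t}{u-a}$ by $\ip{\hat g_t}{u-a}$ in expectation. Add $K$ for each other slot, noting that at most $2D$ slots lie outside the stages. The choice of $\epsilon_t$ gives
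\[
\sum_t\E\epsilon_t\le\frac{n\ell_0}{2D}+\frac{n\ell_0\log T}{\Delta}+\frac{n_eD}{\Delta}.
\]
By Lemmas \ref{lem:forecast} and \ref{lem:anchor}, the expected regret of the ideal run is at most
\begin{equation}\label{eq:epoch}
C\Big(\Delta\log T+\frac{n\log T}{D}+\frac{n\log^2T}{\Delta}+\frac{n_eD}{\Delta}\Big).
\end{equation}
We have $n_e\le\min\{n,2D\lceil n/\lambda\rceil\}\le4Dn/\mu$, because either $\mu=\min\{n,\lambda\}$ or $\mu=n^{1/3}\le D$. Also $D^2n/\mu\le R_n^2\log T$ and $R_n\ge\sqrt n$. So \eqref{eq:epoch} is at most $CR_n\log^{3/2}T$.

Next,
\[
R_n=\max\big\{\sqrt n,\ \min\{n^{2/3},n^{3/4}\lambda^{-1/4}\}\big\}\le\sqrt{n/T}\;R^*(T,\lambda),
\]
so the sum over the epochs is bounded by a geometric series. The initial idle slots cost $O(\sqrt T)$. The probability that \eqref{eq:est} or the conclusion of Lemma \ref{lem:delay} fails in some epoch is $O(T^{-2}\log T)$, so this event contributes $O(1)$. This proves the first claim.

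Under immediate feedback, $\|\tilde G_t\|_*\le2\Theta$ still holds, and Lemmas \ref{lem:delay}(a) and \ref{lem:anchor} are unchanged. Lemma \ref{lem:forecast} holds for every lag without the term $n_eD$, as noted in its proof. So \eqref{eq:epoch} holds without its last term. Since $R_n=\sqrt n$ when $\mu=n$, the second claim follows. \qed

\section{Applications}\label{sec:app}
\subsection{Time-Invariant Utilities}
Suppose that $f_{k,t}=f_k$ for all $t$. Theorem 1 of \cite{fm} states that no dynamic policy, even one that knows $p$ and the $f_k$, has expected utility above $T\max\sum_kf_k(r_k)$, where the maximum is over $Cap(\mathcal G)\cap[0,B]^K$. Taking $\lambda=T$ in Theorem \ref{thm:upper} gives the following.

\begin{corollary}
On the networks of Section \ref{sec:model}, the original L-NUM problem admits regret $O(\sqrt T\log^{3/2}T)$ against the best dynamic policy, with exact or noisy reports.
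\end{corollary}

\subsection{Video Streaming}
In the video streaming example of \cite{fm}, the job size is the resolution of a chunk. The value of resolution changes with the content. If the content does not depend on the network, then $\lambda=T$, and the regret is $\tilde O(\sqrt T)$ however quickly the content changes. If viewers adjust their preferences in response to past service, then $\lambda$ is their response time. Theorems \ref{thm:lower} and \ref{thm:upper} show that a slow response improves the worst-case exponent once $\lambda$ exceeds $T^{1/3}$.

\section{Conclusion and Future Directions}\label{sec:conc}
We determined the optimal worst-case regret of L-NUM with time-varying utilities, for every reaction lag, up to a factor $\log^{3/2}T$. Queueing delay raises the regret exponent when users can respond to the queues within $T^{1-\Omega(1)}$ slots. When they cannot respond at all, randomizing the delay removes its cost.

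Several questions remain. Our bounds concern expected regret, as in \cite{fm}. The forecast \eqref{eq:forecast} has high variance, and we do not know whether the same rates hold with high probability. The lower bound uses a relay between two equally loaded hops, and other networks may admit better rates. Finally, the policy is centralized and its constants are large. A distributed version, and one that adapts to an unknown lag, would be of practical interest.

\appendix
\section{Proofs of Lemmas}\label{app}

\subsection{Proof of Lemma \ref{lem:delay}}
Condition on the values of $\ell$ in all blocks, so that the slacks are fixed. Fix a queue, and let $\bar a$ be the outflow of the current anchor at this queue. Let $\beta_t$ be the total rate offered to its outgoing links. Let $\alpha_t$ be the total rate offered to its incoming links or, at a source, the rate $x_k$ of the injected flow. Then $\alpha_t$ bounds the actual arrivals, and $0\le\alpha_t,\beta_t\le J:=A|\mathcal E|$.

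Under $\hat p$, flow conservation and the draining vector give $\beta_t-\alpha_t$ a conditional mean of at least $\zeta_0\epsilon_t/2$ in every slot of a stage. By \eqref{eq:dikin}, the conditional mean of $\beta_t$ lies between $(\bar a+\zeta_0\epsilon_t)/2$ and $3\bar a/2+|\mathcal V|\zeta_0\epsilon_t$. Passing to $p$ changes the means of $\alpha_t$ and $\beta_t$ by at most $J\rho$ each. By \eqref{eq:par}, $\epsilon_t\ge\frac{C_0}2\sqrt{(\log T)/n}$, so $J\rho\le\zeta_0\epsilon_t/8$ for large $C_0$. Hence, with constants that do not depend on $C_0$,
\[
\E[\beta_t-\alpha_t\mid\mathcal H_t]\ge c\epsilon_t,\qquad c(\bar a+\epsilon_t)\le\E[\beta_t\mid\mathcal H_t]\le C(\bar a+\epsilon_t).
\]

Let $0<\epsilon\le\epsilon_t$ and $\vartheta=c_1\epsilon/(\bar a+\epsilon)$, where $c_1$ is a small constant. Then
\[
\frac{c_1\epsilon}{J+1}\le\vartheta\le\frac{c_1\epsilon_t}{\bar a+\epsilon_t}.
\]
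We use $e^x\le1+x+x^2$ for $|x|\le1$, together with $(\alpha_t-\beta_t)^2\le J(\alpha_t+\beta_t)$ and $\beta_t^2\le J\beta_t$. For a constant $c_2>0$, this gives
\begin{align*}
\E[e^{\vartheta(\alpha_t-\beta_t)}\mid\mathcal H_t]&\le1-c\vartheta\epsilon_t+2JC\vartheta^2(\bar a+\epsilon_t)\le e^{-c_2\epsilon\epsilon_t},\\
\E[e^{-\vartheta\beta_t}\mid\mathcal H_t]&\le1-\tfrac c2\vartheta(\bar a+\epsilon_t)\le e^{-c_2\epsilon}.
\end{align*}
For $s\le t$, let $\mathcal Q(s,t,j)$ be the event that the slots $s,\dots,t+j$ lie in one stage and $\sum_{i=s}^t\alpha_i>\sum_{i=s}^{t+j}\beta_i$. Suppose that all slacks on $[s,t+j]$ are at least $\epsilon$. The two bounds above define an exponential supermartingale, which we start at $s$ and stop at the end of the stage. Markov's inequality gives
\begin{equation}\label{eq:tail}
\mathbb P(\mathcal Q(s,t,j))\le\exp\Big(-c_2\epsilon\Big(j+\sum_{i=s}^t\epsilon_i\Big)\Big).
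\end{equation}

Suppose that a stage starts empty, and that traffic which reached the queue by slot $t$ is still there after slot $t+j$ of the same stage. Let $s\le t$ be the last slot at whose start the queue was empty. All service offered in $[s,t+j]$ is used, and by FIFO it is used on arrivals from $[s,t]$. So $\mathcal Q(s,t,j)$ occurs.

For (a), take $j=\lfloor D/(2|\mathcal V|)\rfloor$ and $\epsilon=\ell_0/(2D)$. For (b), take $j=\lfloor\ell/(2|\mathcal V|)\rfloor$, and consider those $t$ for which $[t,t+j]$ lies in the block, after its first $D$ slots. If $s$ is in the block, use $\epsilon=\ell_0/(2\ell)$. If $s$ precedes the block, use $\epsilon=\ell_0/(2D)$ and $\sum_{i=s}^t\epsilon_i\ge D/2$. In all three cases, \eqref{eq:tail} is at most $\exp(-c_2\ell_0/(8|\mathcal V|))\le T^{-5}$ for large $C_0$.

By a union bound over queues and pairs $(s,t)$, none of these events occurs, except with probability $CT^{-3}$. Traffic passes through at most $|\mathcal V|$ queues. So (a) follows by induction over the stages. In (b), the injection slot comes after the first $D$ slots of the block, so its jobs are delivered within $\ell/2$ slots. \qed

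\subsection{Proof of Lemma \ref{lem:three}}
The chords of $f$ over $[x-\delta,x]$ and $[x,x+\delta]$ have slopes $g+h/\delta$ and $g-h/\delta$. A concave function lies below the extension of a chord outside the chord's interval. Put $z=|y-x|/\delta$. If $z\ge1$, the chord on the side of $y$ gives $f(y)\le f(x)+g(y-x)-hz$. If $z\le1$, the other chord gives $f(y)\le f(x)+g(y-x)+hz$. In both cases,
\[
f(y)\le f(x)+g(y-x)+h(2-z).
\]
The chord over $[x-\delta,x+\delta]$ gives $f(y')\ge f(x)-h+g(y'-x)$. Subtracting proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:forecast}}
Let $\one_t$ indicate that $t$ is a learning slot. By \eqref{eq:unbiased},
\[
\E[\one_t\ip{g_t}{v_t}]=\frac1{8\Theta}\E[\one_t\ip{\hat g_t}{\tilde G_t}_*].
\]
Fix the history before the block of $t$, and fix the coins, probe labels and noise terms of the block. The block has at most $\lambda$ slots, so its utilities are now fixed as well. A probe's job sizes depend only on its label, the anchor and the marks. Stage boundaries, anchors and marks depend only on probe reports. By induction over the slots of the block, none of $\one_t$, $H$ and $(\hat g_s)_{s\le t}$ depends on the block's $\ell$ in the ideal run.

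We may therefore average \eqref{eq:forecast} over $\ell$. This replaces $\tilde G_t$ by $\bar G_t$, where $\bar G_t=G_{t-D}$ in early slots and
\[
\bar G_t=G_{t-D}+\sum_{\ell=\ell_0}^{D-1}\hat g_{t-\ell}=G_{t-\ell_0}
\]
in late slots. In every stage,
\[
\sum_{t=t_0}^\tau\ip{\hat g_t}{G_{t-1}}_*=\tfrac12\|G_\tau\|_*^2-\tfrac12\sum_{t=t_0}^\tau\|\hat g_t\|_*^2.
\]
Moreover, $\|G_{t-1}-\bar G_t\|_*$ is at most $(\ell_0-1)M$ in late slots and at most $DM$ in early slots. Since $\|\hat g_t\|_*\le M$, summing over the stages proves the lemma.

Under immediate feedback, $\tilde G_t=G_{t-1}$ in learning slots. The identity above then applies directly, with no averaging over $\ell$. \qed

\subsection{Proof of Lemma \ref{lem:anchor}}
Let $\mathcal B_\Psi(y,a)=\Psi(y)-\Psi(a)-\ip{\nabla\Psi(a)}{y-a}\ge0$. We use two standard facts \cite{nn,nesterov}. First, the sum of a self-concordant function and a convex quadratic is self-concordant, and therefore
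\begin{equation}\label{eq:sc}
\ip{\nabla\Psi(y)-\nabla\Psi(a)}{y-a}\ge\frac{\|y-a\|^2}{1+\|y-a\|}.
\end{equation}
Second, a barrier with parameter at most $C$ satisfies $\psi((1-1/T)y+a_1/T)-\psi(a_1)\le C\log T$ for all $y\in\mathcal F(\hat p)$. Since $\nabla\psi(a_1)=0$, this gives $\mathcal B_\psi(u,a_1)\le C\log T$.

\textit{The anchor step.} Write $G=G_\tau$ and $\eta=1/(64\Theta)$. We have $\|G\|_*\le\Theta+M\le2\Theta$. So \eqref{eq:sc} gives
\begin{equation}\label{eq:step}
\|a^+-a\|\le2\eta\|G\|_*\le1/16.
\end{equation}
In particular, the anchors of the epoch stay in a fixed compact subset of the interior of $\mathcal F(\hat p)$. Every mark has $w\ge\gamma/T$. Hence all random variables in Section \ref{sec:policy} are bounded.

The definition of $a^+$ gives
\[
\eta\ip{G}{u-a^+}=\mathcal B_\Psi(u,a)-\mathcal B_\Psi(u,a^+)-\mathcal B_\Psi(a^+,a).
\]
Together with \eqref{eq:step}, this yields
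\begin{equation}\label{eq:md}
\ip{G}{u-a}-\frac{\|G\|_*^2}{16\Theta}\le64\Theta\big[\mathcal B_\Psi(u,a)-\mathcal B_\Psi(u,a^+)\big]-\frac{\|G\|_*^2}{32\Theta}.
\end{equation}
In a move stage, $\|G\|_*^2/(32\Theta)\ge\Theta/32=8K\Delta$.

\textit{The curvature terms.} Let $\mathcal A$ be the event that $|\sum_t\one_t(\hat h_{k,t}-h_{k,t})|\le\Delta/2$ for every $k$ and every interval of slots in the epoch. The summands are martingale differences bounded by $2M$. By Azuma's inequality and \eqref{eq:par}, $\mathbb P(\mathcal A^c)\le2KT^{-6}$.

On $\mathcal A$, we have $0\le\bar h_k\le2\Delta$ in every stage. Indeed, if $\delta_k\ge1/T$, the stopping rule gives $\bar h_k\le\Delta+M+\Delta/2$. Otherwise $\bar h_k\le L\delta_kT\le L$.

Consider a zoom on $k$ that creates the mark $(k,z,w)$. On $\mathcal A$ we have $\bar h_k\ge\Delta/2$, and \eqref{eq:step} gives $|z-\bar r_k|\le\delta_k/8$. Since $\Delta/(2\delta_k)=128\Theta/w$,
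\[
\bar h_k\frac{|u_k-\bar r_k|}{\delta_k}\ge128\Theta\frac{|u_k-z|}{w}-\frac{\Delta}{16}.
\]
Also $2KD\le K\Delta/2$. So on $\mathcal A$, every stage satisfies
\begin{equation}\label{eq:stage}
X\le64\Theta\big[\mathcal B_\Psi(u,a)-\mathcal B_\Psi(u,a^+)\big]+7K\Delta-8K\Delta\,\one\{\text{move}\}-128\Theta\frac{|u_k-z|}{w}\one\{\text{zoom}\}.
\end{equation}

\textit{Telescoping.} The divergence $\mathcal B_\Psi$ is the sum of one part from $\psi$ and one part from each mark. Summed over the stages, the barrier's contribution to \eqref{eq:stage} is at most $C\Theta\log T$.

A mark $(k,z,w)$ is in force during consecutive stages, the first of which has $x_k(a)=z$. Let $z'$ be the value of $x_k$ at the new anchor when the mark is deleted, or at the final anchor if it survives. While the mark is in force, $|x_k(v)|\le w\|v\|$ for all $v$. So \eqref{eq:step} and the deletion rule give $|z'-z|\le2w$, and $|z'-z|>w$ for a deleted mark. The mark's contribution telescopes to
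\begin{align*}
64\Theta\,\frac{(u_k-z)^2-(u_k-z')^2}{2w^2}
&=64\Theta\Big[\frac{(u_k-z)(z'-z)}{w^2}-\frac{(z'-z)^2}{2w^2}\Big]\\
&\le128\Theta\frac{|u_k-z|}{w}-32\Theta\,\one\{\text{deleted}\}.
\end{align*}
The first term cancels the last term of \eqref{eq:stage} for the stage that created the mark.

It remains to pay the charge $7K\Delta$ of each stage. A move stage pays with its term $-8K\Delta$. A zoom stage whose mark is later deleted pays with $-32\Theta$. There is at most one end stage. So on $\mathcal A$,
\begin{equation}\label{eq:total}
\sum_{\text{stages}}X\le C\Theta\log T+7K\Delta\,(1+\text{number of surviving marks}).
\end{equation}

\textit{Counting the surviving marks.} List the surviving marks of class $k$ in order of creation. Let $w_1,w_2,\dots$ be their radii, and let $S_i=\sum_{j\le i}w_j^{-2}$. The first $i-1$ of them were in force during the stage that created the $i$-th. In that stage $\|v\|^2\ge S_{i-1}x_k(v)^2$ for all $v$, so $4S_{i-1}\le\delta_k^{-2}\le T^2$. Since $w_i=\gamma\delta_k$, it follows that $S_i\ge(1+4/\gamma^2)S_{i-1}$. Finally, $S_1\ge c$, because $\delta_k\le\bar r_k\le A|\mathcal E|$. Hence at most $C\log T$ marks survive, and \eqref{eq:total} is at most $C\Delta\log T$.

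Outside $\mathcal A$, inequality \eqref{eq:md} and the telescoping bounds still hold. Each of the at most $T$ marks contributes at most $C\Theta T$, and the curvature terms total at most $3KT$. So $\sum X\le CT^3$, and $\mathcal A^c$ adds $O(1)$ to the expectation. \qed

\end{document}
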